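\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}
\crefname{algocf}{Algorithm}{Algorithms}
\Crefname{algocf}{Algorithm}{Algorithms}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cVz}{\mathcal{V}_0}
\newcommand{\EFXzm}{\mathrm{EFX}^{0}_{-}}
\newcommand{\eps}{\varepsilon}

\title{Truthful EFX Under Boolean Valuations:\\A Tight Exponential Query Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

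\begin{document}

\maketitle

\begin{abstract}
We study the complexity of truthfully allocating all of $m$ indivisible items among $n$ agents whose valuations are Boolean and normalized, but not necessarily monotone. Shah and Verma gave a weakly group-strategyproof mechanism for this domain that is Pareto optimal and \emph{envy-free up to any item} (EFX, in the variant $\EFXzm$). It works by exhaustive search. We show that exponential effort is unavoidable, even if Pareto optimality is dropped and randomization is allowed. For all $m\ge n\ge2$, every truthful-in-expectation mechanism whose output is always EFX needs more than $2^{(m-n+1)/2}-2$ value queries. A deterministic, weakly group-strategyproof mechanism matches this bound up to a constant factor whenever $m\ge n+18\log_2 n$. For each fixed $n\ge2$, and valuations given by circuits, no polynomial-time truthful EFX mechanism exists unless $\mathsf{NP}=\mathsf{RP}$. In contrast, polynomially many queries suffice if we give up truthfulness, replace EFX by EF1, or assume monotonicity. The lower bounds come from a structural fact: on certain profiles, truthfulness and EFX together force a mechanism to maximize welfare.
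\end{abstract}

\section{Introduction}

In fair division without money, fairness and truthfulness rarely coexist. Already for two agents with additive valuations, no deterministic truthful mechanism allocates all items and is always envy-free up to one item (EF1)~\cite{abcm}. The known exceptions therefore restrict preferences. For binary additive and matroid-rank valuations there are truthful mechanisms that are fair and efficient, and they run in polynomial time~\cite{bef,hpps}.

Shah and Verma~\cite{sv} recently found an exception of a different kind. In their model each agent either likes or dislikes each bundle, and nothing ties the status of a bundle to that of its subsets. If all agents dislike the empty bundle, their mechanism is weakly group-strategyproof, Pareto optimal, and envy-free up to any item (EFX)~\cite[Theorem~5]{sv}. It optimizes over all allocations, and a direct implementation reads all $n2^m$ values.

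Pareto optimality plainly requires such a search: if one agent likes a single unknown bundle and nobody else likes anything, the mechanism has to find that bundle. The other two requirements look cheap. A constant rule is truthful, and an EFX allocation can be found by deleting items greedily. This paper asks whether giving up efficiency buys a fast mechanism that is still truthful and EFX. It does not.

The reason is visible with two agents. Fix a set $U$ of $2t-1$ items. Let $w$ like the bundles that contain at least $t$ items of $U$, and let $u$ like only the $t$-element subsets of $U$ and their complements. If both agents report $w$, then EFX forces one of them to receive a $t$-element subset of $U$ and the other its complement. So on the profile $(u,w)$, the first agent can get a bundle that she likes by reporting $w$, and a strategyproof mechanism must give her one. The second agent then holds the complement, which $u$ also likes. Hence on the profile $(u,u)$, the second agent can get a bundle that she likes by reporting $w$, and must be given one as well. But $u$ is zero almost everywhere, and such a bundle is very hard to find when $U$ is unknown.

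\subsection*{Our contributions}

Throughout, valuations are Boolean and normalized, all items must be allocated, and EFX is the variant $\EFXzm$ guaranteed in~\cite{sv}.

\medskip\textbf{Truthfulness and EFX force efficiency} (\Cref{sec:forced}). We extend the example above to any number of agents, to randomized mechanisms, and from majorities to arbitrary self-dual set families. On each resulting profile, a truthful EFX mechanism must satisfy every agent (\Cref{thm:forced}). With three or more agents, the mechanism may decide from the reports which agents compete, and may use the reports of the others as advice. We handle this by summing the incentive constraints over the edges of a hypercube of profiles.

\textbf{The query complexity of truthful EFX} (\Cref{sec:queries}). For $m\ge n\ge2$, every truthful-in-expectation mechanism that always outputs an EFX allocation needs more than $2^{(m-n+1)/2}-2$ value queries. A deterministic, weakly group-strategyproof mechanism uses at most $20\cdot2^{(m-n)/2}$ queries when $m\ge n+18\log_2n$ (\Cref{thm:main}). In this range the complexity is thus $\Theta(2^{(m-n)/2})$, and randomization gains only a constant factor.

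\textbf{Each ingredient is needed} (\Cref{sec:easy}). Polynomially many queries suffice for EFX without incentives, for weakly group-strategyproof EF1, and for weakly group-strategyproof EFX with monotone Boolean valuations (\Cref{prop:easy}).

\textbf{Robustness and computational hardness} (\Cref{sec:robust,sec:circuits}). For fixed $n$, an exponential bound survives a small constant gain from misreporting and a small constant probability of violating EFX (\Cref{thm:error}). For two agents, one also survives weakening EFX to envy-freeness up to any $m/10$ items (\Cref{thm:efkx}). For fixed $n$ and valuations given by circuits, a polynomial-time truthful EFX mechanism would imply $\mathsf{NP}=\mathsf{RP}$ (\Cref{thm:circuits}).

\section{Related work}

\Cref{tab:summary} places our bounds next to the earlier results for this domain.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
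\begin{tabular}{@{}llll@{}}
\toprule
Valuations & Requirements & Value queries & Source\\
\midrule
Boolean & EFX & $O(n^2m^2)$ & B\'erczi et al.~\cite{berczi}; see \Cref{prop:easy}\\
Boolean & truthful, EFX, Pareto optimal & at most $n2^m$ & Shah and Verma~\cite{sv}\\
Boolean & truthful, EF1 & at most $nm$ & \Cref{prop:easy}\\
Monotone Boolean & truthful, EFX & $O(n^2m)$ & \Cref{prop:easy}\\
Boolean & truthful, EFX & $\Theta(2^{(m-n)/2})$ & \Cref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Query bounds for normalized valuations. The last row assumes $n\ge2$ and $m\ge n+18\log_2n$.}
\label{tab:summary}
\end{table}

\paragraph{Fairness and incentives.}
B\'erczi et al.~\cite[Theorem~7]{berczi} proved that $\EFXzm$ allocations exist for normalized Boolean valuations. Shah and Verma~\cite{sv} added incentives and efficiency, and theirs is the work closest to ours. Babaioff et al.~\cite{bef} gave a polynomial-time truthful EFX mechanism for matroid-rank valuations; see also~\cite{hpps,bv}. Plaut and Roughgarden~\cite{pr} showed that finding an EFX allocation takes exponentially many value queries for two agents with identical submodular valuations. Their bound does not involve incentives, whereas in our domain the problem without incentives is easy. We know of no earlier exponential gap between finding an EFX allocation and finding one truthfully, in a domain where both are always possible.

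\paragraph{The complexity of truthfulness.}
Such gaps are well studied for welfare maximization with payments~\cite{dob11,dughmi,dob16,qiu}. The idea of hiding from the mechanism a bundle that an agent could obtain by misreporting goes back at least to Dobzinski~\cite{dob11}. The use of a code and a uniquely satisfiable formula to turn a query bound into computational hardness follows Dobzinski and Vondr\'ak~\cite{dv}.

\paragraph{Other tools.}
The exponent $1/2$ comes from the fact that about $2^{b/2}$ sets are needed to write every subset of a $b$-element set as a union of two of them. A sharp form of this question is due to Erd\H{o}s; see Ellis and Sudakov~\cite{es}. We use only the elementary counting bound. Our mechanisms are discrete moving-knife procedures~\cite{ds}, and their incentive analysis is the usual one for clock auctions~\cite{li}.

\section{Preliminaries}
\label{sec:prelim}

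There are agents $N=\{1,\ldots,n\}$ and a set $M$ of $m$ items, with $m\ge n\ge2$. An \emph{allocation} $A=(A_1,\ldots,A_n)$ partitions all of $M$ into possibly empty bundles. Each agent has a valuation in
\[
\cVz=\{v:2^M\to\{0,1\}\mid v(\varnothing)=0\}.
\]
Agent $i$ \emph{likes} a bundle $S$ if $v_i(S)=1$, and is \emph{satisfied} if she likes $A_i$. She \emph{envies} $j$ if she is not satisfied and likes $A_j$.

\subsection{Fairness notions}

\begin{definition}[EF1 and EFX]
An allocation is \emph{EF1} if, whenever $i$ envies $j$, we have $v_i(A_j\setminus\{e\})=0$ for some $e\in A_j$. It is \emph{EFX} if, whenever $i$ envies $j$, this holds for every $e\in A_j$.
\end{definition}

On $\cVz^n$ these are the notions $\mathrm{EF1}^{+}$ and $\EFXzm$ of~\cite{sv}. Indeed, an envied bundle is nonempty and $\EFXzm$ tests all of its items, while the items that $\EFXzm$ tests in the envious agent's own bundle pass automatically.

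\subsection{Mechanisms and queries}

A \emph{mechanism} is a possibly randomized algorithm that receives a reported profile in $\cVz^n$ and returns an allocation. Except in \Cref{sec:circuits}, it accesses the reports only through adaptive \emph{value queries}, each of which reveals one value $v_i(S)$. We assume that no query is repeated. The \emph{transcript} of a run lists its queries, their answers, and the output. There are finitely many possible transcripts.

\begin{definition}[Incentives and error]
A mechanism is \emph{$\eps$-truthful} if, whatever the other agents report, no agent can raise her expected value by more than $\eps$ by misreporting. It is \emph{truthful in expectation} if this holds with $\eps=0$. A deterministic mechanism is \emph{weakly group-strategyproof} if no nonempty coalition has a joint misreport that strictly benefits all of its members. A mechanism is \emph{EFX with error $\delta$} if, on every reported profile, its output is EFX for that profile with probability at least $1-\delta$. When $\delta=0$ we simply call it EFX.
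\end{definition}

Every weakly group-strategyproof mechanism is truthful in expectation, and so is every fixed lottery over such mechanisms.

\subsection{Self-dual families}

Let $B$ be a set of $b\ge2$ items. A family $\cW$ of subsets of $B$ is \emph{self-dual} if it is closed under taking supersets in $B$ and contains exactly one of $X$ and $B\setminus X$ for every $X\subseteq B$. We call its members \emph{winning} and the other subsets of $B$ \emph{losing}. Any two winning sets intersect, and $\varnothing$ is losing. A winning set that is not inclusion-minimal has an item whose deletion leaves it winning.

A set $X\subseteq B$ is \emph{critical} if $X$ or $B\setminus X$ is a minimal winning set. The complement of a critical set is critical. The empty set is not critical, because one side of any split of $B$ into two nonempty parts is winning, so $B$ is not minimal.

For example, if $U\subseteq B$ has $2t-1$ items, the sets $X$ with $|X\cap U|\ge t$ form a self-dual family, the \emph{majority family on $U$}. Its minimal winning sets are the $t$-element subsets of $U$.

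\section{Truthfulness and EFX Force Efficiency}
\label{sec:forced}

Split the items as $M=B\cup H$, where $|H|=n-2$ and $b=|B|=m-n+2\ge2$. In every allocation, at least two agents hold subsets of $B$. For a self-dual family $\cW$ on $B$, define three valuations by
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{lcc}
 & S\cap H\ne\varnothing & S\subseteq B\\ \hline
z(S) & 1 & 0\\
w(S) & 1 & 1\text{ if $S$ is winning, and $0$ otherwise}\\
u(S) & 1 & 1\text{ if $S$ is critical, and $0$ otherwise.}
\end{array}
\]
All three lie in $\cVz$. Note that $z$ does not depend on $\cW$, and that $u$ differs from $z$ only on critical sets. On the profile $(u,\ldots,u)$, EFX by itself asks for very little: it is met by giving away the items of $H$ one per agent and splitting $B$ arbitrarily between the two other agents. The next theorem shows that truthfulness rules out every such allocation in which the split of $B$ is not critical.

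\begin{theorem}[Forced efficiency]
\label{thm:forced}
Let $\cW$ be any self-dual family on $B$. If a mechanism is $\eps$-truthful and EFX with error $\delta$, then on the profile $(u,\ldots,u)$ it leaves some agent unsatisfied with probability at most $n2^n(\eps+\delta)$. In particular, a truthful-in-expectation EFX mechanism satisfies every agent with probability one.
\end{theorem}

For $I\subseteq N$, let $P^I$ be the profile in which the agents of $I$ report $w$ and the others report $u$. For an allocation $A$, put
\[
D(A)=\{j\in N:u(A_j)=0\}.
\]
This set is defined through $u$ for all agents, including those who report $w$. The first lemma uses only fairness, and the second only incentives.

\begin{lemma}
\label{lem:balance}
If $A$ is EFX for $P^I$, then $|D(A)\cap I|\le|D(A)\setminus I|$.
\end{lemma}

\begin{proof}
Write $D=D(A)$. There is nothing to prove if $D=\varnothing$, so assume $D\ne\varnothing$.

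\emph{Claim (i): some agent is unsatisfied under $P^I$.} Suppose that all are satisfied, and take $j\in D$. Then $j$ reports $w$, and $A_j$ is a winning subset of $B$ that is not critical. Some other agent $k$ also holds a subset of $B$. Since she is satisfied, $A_k$ is winning or critical. It is disjoint from $A_j$, so it is not winning. Hence $B\setminus A_k$ is a minimal winning set. This set contains the winning set $A_j$ and therefore equals it. Thus $A_j$ is critical, a contradiction.

\emph{Claim (ii): every item of $H$ forms a bundle by itself.} Suppose a bundle contains $h\in H$ and another item $e$. Every agent likes this bundle, both before and after deleting $e$. The unsatisfied agent of Claim~(i) then violates EFX.

By Claim~(ii), exactly two agents $j$ and $k$ hold subsets of $B$, and $A_k=B\setminus A_j$. We have $\varnothing\ne D\subseteq\{j,k\}$, and $A_j$ is critical if and only if $A_k$ is. So neither is critical, and $D=\{j,k\}$. Name the two agents so that $A_j$ is winning and $A_k$ is losing. Since $A_j$ is not minimal, $A_j\setminus\{e\}$ is winning for some $e\in A_j$. If $k$ reported $w$, the pair $k,j$ would violate EFX. Hence $k\notin I$, and $|D\cap I|\le1\le|D\setminus I|$.
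\end{proof}

We state the second lemma for arbitrary valuations, since we use it again in \Cref{sec:robust}.

\begin{lemma}
\label{lem:sum}
Let $u,w\in\cVz$ be arbitrary, and define $P^I$ and $D$ from them as above. Suppose that, for every $I\subseteq N$, the output $A$ of an $\eps$-truthful mechanism on $P^I$ satisfies $|D(A)\cap I|\le|D(A)\setminus I|$ with probability at least $1-\delta$. Then on $P^{\varnothing}$ we have $\Pr[D(A)\ne\varnothing]\le n2^n(\eps+\delta)$.
\end{lemma}

\begin{proof}
Let $y_j(I)$ be the probability that $j\in D(A)$ when the mechanism runs on $P^I$, and let
\[
\Phi(I)=\sum_{j\notin I}y_j(I)-\sum_{j\in I}y_j(I)
=\mathbb{E}\bigl[\,|D(A)\setminus I|-|D(A)\cap I|\,\bigr].
\]
The quantity inside the expectation is always at least $-n$, and is negative with probability at most $\delta$. Hence $\Phi(I)\ge-n\delta$ for every $I$. For $I=\varnothing$ we have $\Phi(\varnothing)=\mathbb{E}|D(A)|\ge\Pr[D(A)\ne\varnothing]$.

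Now let $j\notin I$, and suppose that her true valuation is $u$. On $P^I$ her expected value is $1-y_j(I)$. If she reports $w$ instead, it becomes $1-y_j(I\cup\{j\})$. Thus $y_j(I)-y_j(I\cup\{j\})\le\eps$. Grouping the terms of $\sum_I\Phi(I)$ by agent gives
\[
\sum_{I\subseteq N}\Phi(I)=\sum_{j\in N}\ \sum_{I\subseteq N\setminus\{j\}}\bigl(y_j(I)-y_j(I\cup\{j\})\bigr)\le n2^{n-1}\eps.
\]
Therefore $\Phi(\varnothing)\le n2^{n-1}\eps+(2^n-1)n\delta\le n2^n(\eps+\delta)$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:forced}]
\Cref{lem:balance} supplies the hypothesis of \Cref{lem:sum}. On $P^\varnothing=(u,\ldots,u)$, the set $D(A)$ consists exactly of the unsatisfied agents.
\end{proof}

\section{The Query Complexity of Truthful EFX}
\label{sec:queries}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Let $m\ge n\ge2$.
\begin{enumerate}
\item[\textup{(a)}] On the profile $(z,\ldots,z)$, every truthful-in-expectation EFX mechanism on $\cVz^n$ makes more than $2^{(m-n+1)/2}-2$ value queries with probability one.
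\item[\textup{(b)}] There is a deterministic, weakly group-strategyproof EFX mechanism on $\cVz^n$ that makes at most $16\cdot2^{(m-n)/2}+4n^3\,2^{(m-n)/3}$ value queries. This is at most $20\cdot2^{(m-n)/2}$ if $m\ge n+18\log_2n$.
\end{enumerate}
\end{theorem}

For two agents, $z$ is identically zero. So part~(a) says that the mechanism must make exponentially many queries even when nobody likes anything.

\subsection{Hiding the critical sets}

Majority families already give an exponential bound (see \Cref{thm:error}). To get the right exponent, we tailor the self-dual family to the queries that were made.

\begin{lemma}
\label{lem:hide}
Let $\cF$ be a family of subsets of $B$ with $|\cF|(|\cF|+1)/2<2^b-1$. Then there is a self-dual family on $B$ none of whose minimal winning sets lies in $\cF$.
\end{lemma}

\begin{proof}
At most $|\cF|(|\cF|+1)/2$ sets have the form $S\cup T$ with $S,T\in\cF$, where $S=T$ is allowed. Choose a nonempty $U\subseteq B$ that is not of this form. Consider the set $U$ together with the sets $U\setminus S$ for all $S\in\cF$ with $S\subseteq U$. By the choice of $U$, these sets are nonempty and pairwise intersecting. Extend them to an inclusion-maximal family $\cU$ of nonempty, pairwise intersecting subsets of $U$.

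By maximality, $\cU$ is closed under taking supersets in $U$. If $X\subseteq U$ is not in $\cU$, then $X$ is disjoint from some member of $\cU$, and hence $U\setminus X\in\cU$. So $\cU$ contains exactly one of $X$ and $U\setminus X$. It follows that
\[
\cW=\{X\subseteq B:X\cap U\in\cU\}
\]
is self-dual on $B$, and that its minimal winning sets belong to $\cU$. No $S\in\cF$ belongs to $\cU$: either $S\not\subseteq U$, or $U\setminus S\in\cU$.
\end{proof}

\subsection{Scanning mechanisms}

The upper bound comes from \Cref{alg:scan}. It is parametrized by two objects, fixed in advance for every set $R$ of items and every $t\ge2$. The first is a list $L(R,t)$ of nonempty subsets of $R$. The second is a partition $\Pi(R,t)$ of $R$ into $t$ bundles, each of which is empty or appears in $L(R,t)$.

\begin{algorithm}[htb]
\caption{\textsc{Scan}}
\label{alg:scan}
\KwIn{A reported profile in $\cVz^n$.}
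\KwOut{An allocation.}
$V\leftarrow N$, $R\leftarrow M$\;
\While{$|V|\ge2$}{
  Go through the bundles of $L(R,|V|)$ in order, and offer each one to the agents of $V$ in order of index, until some agent $i$ accepts a bundle $S$, that is, $v_i(S)=1$\;
  \eIf{an offer was accepted}{
    $A_i\leftarrow S$, $V\leftarrow V\setminus\{i\}$, $R\leftarrow R\setminus S$\;
  }{
    Give the bundles of $\Pi(R,|V|)$ to the agents of $V$ in order of index, and \Return{$A$}\;
  }
}
Give $R$ to the only agent of $V$, and \Return{$A$}\;
\end{algorithm}

Say that a list is \emph{closed} if, for every listed bundle $S$ and every $e\in S$, the bundle $S\setminus\{e\}$ is empty or appears earlier in the list. Say that it is \emph{accessible} if every listed $S$ has at least one such item $e$.

\begin{lemma}
\label{lem:scan}
\textsc{Scan} is weakly group-strategyproof. It is EFX if all its lists are closed, and EF1 if they are all accessible.
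\end{lemma}

\begin{proof}
\emph{Incentives.} Suppose that every member of a coalition strictly gains from a joint misreport. Then no member is satisfied in the truthful run, so no member accepts an offer in it. The two runs have different outcomes, so there is a first offer that is answered differently in them. It is made to a member of the coalition, who declines it in the truthful run and accepts it in the other. She leaves with a bundle that she does not like, a contradiction.

\emph{Fairness.} Suppose that $i$ envies $j$. Since $i$ is unsatisfied, she never accepts an offer and remains in $V$ to the end. So $j$ does not receive her bundle in the last line, where $V$ has a single agent. Nor does $j$ receive it from $\Pi(R,|V|)$, because every bundle of that partition is empty or was declined by $i$. Hence $j$ accepted $A_j$ in some round, and $i$ declined every earlier bundle in the list of that round. If the list is closed, then $v_i(A_j\setminus\{e\})=0$ for every $e\in A_j$. If it is accessible, this holds for some $e\in A_j$.
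\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:main}}{Theorem 2}}

\begin{proof}
\emph{Part (a).} Put $x=2^{(b-1)/2}=2^{(m-n+1)/2}$. Suppose that, on the profile $(z,\ldots,z)$, some transcript with $q\le x-2$ queries has positive probability. Let $A$ be its output, and choose an agent $j$ with $A_j\subseteq B$. Let $\cF$ consist of $A_j$, all queried bundles contained in $B$, and the complements in $B$ of these sets. Then $|\cF|\le2q+2$, and
\[
\frac{|\cF|(|\cF|+1)}{2}\le(q+1)(2q+3)\le(x-1)(2x-1)<2x^2-1=2^b-1 .
\]
Let $\cW$ be the self-dual family given by \Cref{lem:hide}. Since $\cF$ is closed under complements, it contains no critical set.

The valuation $u$ built from $\cW$ therefore agrees with $z$ on every queried bundle. Hence the same transcript has the same positive probability on the profile $(u,\ldots,u)$. In this transcript agent $j$ is unsatisfied, because $A_j\subseteq B$ is not critical. This contradicts \Cref{thm:forced}.

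\emph{Part (b).} Let $\Pi(R,t)$ split $R$ into $t$ blocks of size at most $\lceil|R|/t\rceil$. Let $L(R,t)$ list all nonempty subsets of the blocks in nondecreasing order of size. This list is closed, so \Cref{lem:scan} gives weak group strategyproofness and EFX.

Every completed round removes one agent and at least one item. So when $t$ agents remain, we have $|R|\le m-n+t$, and each block has at most $(m-n)/t+2$ items. The round then makes at most $4t^2\,2^{(m-n)/t}$ queries. The round with $t=2$ contributes at most $16\cdot2^{(m-n)/2}$, and the rounds with $3\le t\le n$ together contribute at most $4n^3\,2^{(m-n)/3}$. If $m-n\ge18\log_2n$, then $n^3\le2^{(m-n)/6}$, which gives the last assertion.
\end{proof}

\section{Three Relaxations with Polynomially Many Queries}
\label{sec:easy}

The lower bound combines truthfulness, EFX, and nonmonotone valuations. It fails as soon as any one of them is relaxed. Part~(a) below is the existence theorem of B\'erczi et al.~\cite[Theorem~7]{berczi}; we include a greedy proof only to record the number of queries.

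\begin{proposition}
\label{prop:easy}
The following hold for normalized Boolean valuations.
\begin{enumerate}
\item[\textup{(a)}] An EFX allocation can be found with $O(n^2m^2)$ queries.
\item[\textup{(b)}] There is a weakly group-strategyproof EF1 mechanism that makes at most $nm$ queries.
\item[\textup{(c)}] If valuations and reports are monotone nondecreasing, there is a weakly group-strategyproof EFX mechanism that makes $O(n^2m)$ queries.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (a).} Start with $V=N$ and $R=M$. While $|V|\ge2$ and some agent of $V$ likes $R$, do the following. Set $S=R$, and keep replacing $S$ by some $S\setminus\{e\}$ that an agent of $V$ likes, for as long as possible. Give the final $S$ to an agent of $V$ who likes it, and remove her from $V$ and $S$ from $R$. At the end, give $R$ to one agent of $V$ and nothing to the others.

An unsatisfied agent stays in $V$ throughout, so she likes no one-item deletion of a bundle given out in the loop. She either holds the final $R$ or does not like it. Hence the allocation is EFX. Each of the fewer than $n$ rounds makes $O(nm^2)$ queries.

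\emph{Part (b).} Number the items $1,\ldots,m$. Let $L(R,t)$ list the nonempty initial segments of $R$ by increasing length, and let $\Pi(R,t)=(R,\varnothing,\ldots,\varnothing)$. The list is accessible, so \Cref{lem:scan} applies. Each round makes at most $n$ queries per item that it allocates, for a total of at most $nm$.

\emph{Part (c).} Use the same $\Pi$, and let $L(R,t)$ list all nonempty subsets $S\subseteq R$ by increasing $\sum_{e\in S}2^e$. The list is closed, so \Cref{lem:scan} applies. To simulate a round, it suffices to find the first listed bundle that each remaining agent likes. For a monotone valuation this takes at most $m+1$ queries. If the agent does not like $R$, there is no such bundle. Otherwise, start from $R$, go through its items in decreasing order, and delete an item whenever she likes what is left.
\end{proof}

\begin{remark}
\label{rem:communication}
The obstacle in \Cref{thm:main} is searching, not communication. In each round of \textsc{Scan}, every remaining agent could simply name the first listed bundle that she likes. This implements a weakly group-strategyproof EFX rule on $\cVz^n$ with $O(n^2m)$ bits of communication, and leaves the exponential search to the agents.
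\end{remark}

\section{Robustness of the Lower Bound}
\label{sec:robust}

We next show that the exponential growth does not depend on requiring truthfulness and EFX exactly.

\subsection{Small gains and small error probabilities}

\begin{theorem}
\label{thm:error}
Let $m\ge n\ge2$ and $\eps+\delta\le1/(n2^{n+1})$. On the profile $(z,\ldots,z)$, every $\eps$-truthful mechanism on $\cVz^n$ that is EFX with error $\delta$ makes at least $2^{\lfloor(m-n+2)/4\rfloor-1}-n$ value queries in expectation.
\end{theorem}

\begin{proof}
Let $t=\lfloor b/4\rfloor$. The bound is trivial if $t=0$, so assume $t\ge1$. Choose $U\subseteq B$ uniformly among the sets of size $2t-1$, and let $\cW$ be the majority family on $U$. A fixed $t$-element subset of $B$ lies in $U$ with probability
\[
\prod_{s=0}^{t-1}\frac{2t-1-s}{b-s}\le\Bigl(\frac{2t-1}{b}\Bigr)^{t}\le2^{-t}.
\]
The critical sets are the $t$-element subsets of $U$ and their complements in $B$, and $t\ne b-t$. So every fixed bundle is critical with probability at most $2^{-t}$.

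Run the mechanism on $(z,\ldots,z)$, and let $q$ be its expected number of queries. This run is independent of $U$. Hence the probability that a queried bundle or one of the $n$ output bundles is critical is at most $(q+n)2^{-t}$. If none of them is critical, then the run on $(u,\ldots,u)$ with the same random choices has the same transcript, and it leaves unsatisfied every agent who holds a subset of $B$.

So for some $U$, the mechanism leaves an agent unsatisfied on $(u,\ldots,u)$ with probability at least $1-(q+n)2^{-t}$. By \Cref{thm:forced}, this probability is at most $1/2$. Thus $q\ge2^{t-1}-n$.
\end{proof}

\subsection{Envy-freeness up to any \texorpdfstring{$k$}{k} items}

Call an allocation \emph{EF$k$X} if, whenever $i$ envies $j$ and $e_1,\ldots,e_k$ are distinct items of $A_j$, we have $v_i(A_j\setminus\{e_1,\ldots,e_s\})=0$ for some $s\le k$. This is EFX for $k=1$, and it becomes weaker as $k$ grows. For monotone valuations it is the usual notion of envy-freeness up to any $k$ goods; see~\cite{ars}.

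\begin{theorem}
\label{thm:efkx}
Let $n=2$ and $1\le k\le m/2$, and put $K=\sum_{s<k}\binom{m}{s}$. Every truthful-in-expectation mechanism on $\cVz^2$ whose output is always EF$k$X makes more than $2^{m/2-2}/K-1$ value queries on the profile $(z,z)$ with probability one. For $k\le m/10$, this bound is $\Omega(2^{0.03m})$.
\end{theorem}

\begin{proof}
Here $B=M$ and $z$ is identically zero. Given a self-dual family, call a winning set $X$ \emph{thin} if it has no winning subset of size at most $|X|-k$. Keep $w$ as before, and let $u$ now like exactly the thin sets and their complements. One side of a balanced split of $M$ is winning and has at most $\lceil m/2\rceil\le m-k$ items. So $M$ is not thin, and $u\in\cVz$.

We check the hypothesis of \Cref{lem:sum} with $\delta=0$. Let $A$ be EF$k$X for $P^I$, with $D(A)\ne\varnothing$. The two bundles are complementary, so $D(A)=\{1,2\}$ and the winning bundle is not thin. We can therefore delete $k$ of its items one at a time while keeping it winning. Hence the agent who holds the losing bundle is not in $I$, as required. By \Cref{lem:sum}, the mechanism satisfies both agents on $(u,u)$ with probability one.

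Suppose that a transcript with $q\le2^{m/2-2}/K-1$ queries has positive probability on $(z,z)$. Let $\cF$ consist of the queried bundles, their complements, and the two output bundles. Let $\cF'$ consist of all sets obtained from members of $\cF$ by deleting fewer than $k$ items. Then $|\cF'|\le(2q+2)K\le2^{m/2-1}$, so \Cref{lem:hide} gives a self-dual family with no minimal winning set in $\cF'$.

No member of $\cF$ is thin for this family, since a minimal winning subset of a thin member would lie in $\cF'$. As $\cF$ is closed under complements, $u$ vanishes on $\cF$. The transcript thus has positive probability on $(u,u)$ and satisfies neither agent, a contradiction.

Finally, for $k\le m/10$ the entropy bound on binomial sums gives $K\le2^{0.47m}$.
\end{proof}

\section{Explicitly Represented Valuations}
\label{sec:circuits}

Suppose now that each agent reports a Boolean circuit that computes a valuation in $\cVz$, and that the mechanism may inspect these circuits freely. Here $\eps$-truthfulness means that reporting any circuit for one's true valuation is within $\eps$ of the best report. The proof of \Cref{thm:forced} involves just two reports, and never uses the query model. It therefore applies unchanged once we fix one circuit for $u$ and one for $w$.

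We use the following form of the theorem of Valiant and Vazirani~\cite{vv}. If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable CNF formula with probability at least $1/2$, then $\mathsf{NP}=\mathsf{RP}$.

\begin{theorem}
\label{thm:circuits}
Fix $n\ge2$ and $\eps,\delta\ge0$ with $\eps+\delta\le1/(n2^{n+1})$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time mechanism for $n$ agents with normalized Boolean valuations given by circuits is both $\eps$-truthful and EFX with error $\delta$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a CNF formula in $t\ge2$ variables. Choose a prime $p$ with $2t-1\le p<4t$, and let
\[
B=\{0,\ldots,2t-2\}\times\mathbb{F}_p,
\]
where the first coordinates are read as distinct elements of $\mathbb{F}_p$. Add a set $H$ of $n-2$ further items. Call $X\subseteq B$ a \emph{certificate} if it meets two conditions:
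\begin{enumerate}
\item[(i)] $X$ consists of $t$ points with distinct first coordinates; and
\item[(ii)] the unique polynomial of degree less than $t$ through these points has a coefficient vector that lies in $\{0,1\}^t$ and satisfies $\varphi$.
\end{enumerate}
Let $u_\varphi$ like the bundles that meet $H$, the certificates, and the complements in $B$ of certificates, and nothing else. This valuation is normalized. Since interpolation takes polynomial time, a circuit for it can be built from $\varphi$ in polynomial time.

Suppose that $\varphi$ has exactly one satisfying assignment. Let $f$ be the polynomial with this coefficient vector, and let $U=\{(x,f(x)):0\le x\le2t-2\}$. The certificates are exactly the $t$-element subsets of $U$. Hence $u_\varphi$ is the valuation $u$ of the majority family on $U$.

Run the mechanism with every agent reporting the circuit for $u_\varphi$. By \Cref{thm:forced}, all agents are satisfied with probability at least $1/2$. In that event, take an agent who holds a subset of $B$. Her bundle or its complement in $B$ is a certificate, and interpolation recovers the satisfying assignment. So a polynomial-time mechanism would imply $\mathsf{NP}=\mathsf{RP}$.
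\end{proof}

\section{Discussion}

The exponential search in the mechanism of Shah and Verma cannot be blamed on Pareto optimality alone. Dropping that requirement lets the number of queries fall to $\Theta(2^{(m-n)/2})$ when $m\ge n+18\log_2n$, and no further. On the profiles of \Cref{thm:forced}, truthfulness and EFX already demand a welfare-maximizing allocation. A designer who needs a fast truthful mechanism for nonmonotone Boolean preferences can still have EF1, with at most $nm$ queries.

Our robustness results leave some gaps. The tolerance in \Cref{thm:error,thm:circuits} decreases exponentially in $n$. We do not know whether polynomially many queries suffice when $n$ is large and a constant error probability is allowed, and we do not claim that the exponent in \Cref{thm:error} is optimal. \Cref{thm:efkx} is proved only for two agents. With more agents, EF$2$X lets an item of $H$ share its bundle with another item, so Claim~(ii) in the proof of \Cref{lem:balance} fails. Whether three agents admit a truthful EF$2$X mechanism with polynomially many queries remains open.

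\end{document}
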